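# Sampling-based Reachability Analysis: A Short Convergence Proof via Monotone Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A reachable set can be estimated by simulating random trajectories and taking the convex hull of their endpoints. The main theorem of Lew and Pavone states that this estimate converges almost surely to the convex hull of the reachable set. Existing analyses use a convergence criterion for random sets, or finite nets and distance estimates. We give a proof of a few lines that uses neither. The closure of the union of the sampled hulls is convex and almost surely contains the reachable set, and convergence then follows from its definition. The argument also gives Hausdorff convergence, covers adversarial sampling, and yields a necessary and sufficient condition on the sampling distribution.

**Keywords:** Reachability analysis, random convex hulls, set convergence

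## 1 Introduction

To certify a controller or a motion plan, one needs to know which states an uncertain system can reach. The algorithm (**randUP**) of Lew and Pavone [1] samples the uncertain quantities, simulates the system, and returns the convex hull of the resulting states. Its justification is [1, Theorem 2]: with probability one, the output converges to the convex hull of the reachable set.

The sampled hulls only grow, so their limit must be the closure of their union. We work directly with this one set, which removes the need to estimate the error at any finite sample size.

**Contributions.**

1. We prove [1, Theorem 2] from the definition of convergence, under its original assumptions. The proof needs no random set theory, Borel–Cantelli lemma, finite net or distance estimate. One use of compactness then gives Hausdorff convergence.
2. We deduce convergence of the adversarial algorithm (**robUP!**) of [1].
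3. We deduce the exact condition for convergence, and with it the stronger theorem of Lew, Janson, Bonalli and Pavone [2, Theorem 1].

**Related work.** The proof in [1] shows that the hulls are random closed sets, then verifies a criterion of Molchanov [3, Proposition 1.7.23] using both Borel–Cantelli lemmas. One step needs repair for non-convex reachable sets (see Section 3). The proof in [2] keeps that criterion and adds a geometric argument, so that only the boundary needs to be sampled.

Alternatively, one can use covering arguments, as in Dümbgen and Walther [4], [2, Theorem 2] and [5, 6]. The shortest version we know fixes $\epsilon$, extracts a finite $\epsilon$-net, and waits until each ball of the net contains a sample. It then bounds the distance to the samples by $2\epsilon$, transfers this bound to the hulls, and repeats along a sequence $\epsilon\to0$. Brunel [7] instead uses support functions and a net of directions. These methods give rates under quantitative assumptions. We retain from them only the probability $(1-p)^m$ that $m$ samples miss a given set.

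Our two ingredients are classical. An i.i.d. sequence is almost surely dense in its support, and increasing sets converge to the closure of their union [8, Chapter 4]. The latter is applied to convex hulls of sampled paths in [9, Lemma 6.4], for example. Our contribution is to reduce the theorem to these two facts, and we prove what we need of both.

**Notation.** We write $\mathrm{Co}(A)$ for the convex hull of $A\subseteq\mathbb R^n$, $\overline A$ for its closure, and $B_\epsilon$ for the open ball of radius $\epsilon$ about the origin. Sums of sets are Minkowski sums, and $d_H$ is the Hausdorff distance. A *rational ball* is an open ball with center in $\mathbb Q^n$ and rational radius. There are countably many, and every open set is a union of them.

## 2 Problem Formulation

As in [1], consider the system
$$x_{k+1}=f(x_k,u_k,\theta,w_k),\qquad x_k\in\mathbb R^n,$$
where $x_0\in\mathcal X_0$, $u_k\in\mathcal U_k$, $\theta\in\Theta$ and $w_k\in\mathbb W$ range over nonempty compact sets. We only need $f$ to be continuous.

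Fix a time $k$, and collect the inputs in a vector
$$z\in\mathcal Z=\mathcal X_0\times\mathcal U_0\times\dots\times\mathcal U_{k-1}\times\Theta\times\mathbb W^k .$$
The state at time $k$ is a continuous function $F(z)$, and the reachable set is $\mathcal X=F(\mathcal Z)$. It is compact, as is its convex hull. We omit the index $k$ from now on.

Given i.i.d. inputs $z^1,z^2,\dots$ in $\mathcal Z$, (**randUP**) computes
$$x^j=F(z^j)\in\mathcal X,\qquad \mathcal X^m=\mathrm{Co}(\{x^1,\dots,x^m\}).$$
The sampling assumption of [1] is:

**(A)** $\mathbb P(x^1\in G)>0$ for every open set $G$ that meets $\mathcal X$.

## 3 Approximate Reachability Analysis using Monotone Limits

The convergence in [1] is the standard one for closed sets, namely convergence in the Fell topology [3].

**Definition 1 (Convergence of Closed Sets).** Closed sets $A^m\subseteq\mathbb R^n$ converge to a closed set $A$ if both conditions below hold.

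- **(Miss)** Each compact set disjoint from $A$ is disjoint from $A^m$ for all large $m$.
- **(Hit)** Each open set that meets $A$ meets $A^m$ for all large $m$.

Almost sure convergence means that both hold outside a single null event. In particular, it gives conditions (C1) and (C2) of [1], which allow the null event to depend on the test set.

**Theorem 1 (Convergence of randUP; [1, Theorem 2]).** *Under (A), almost surely, $\mathcal X^m$ converges to $\mathrm{Co}(\mathcal X)$ as $m\to\infty$. The convergence also holds in Hausdorff distance.*

The complete proof is in Appendix A. It shows that, almost surely,
$$\mathcal X^m\subseteq\mathrm{Co}(\mathcal X)\subseteq\overline{\textstyle\bigcup_i\mathcal X^i}\qquad\text{for all }m.$$
The first inclusion gives (Miss), and the second gives (Hit). We add three comments.

**Non-convex reachable sets.** The proof of (C2) in [1, Appendix A] uses $\mathbb P(x^1\in G)>0$ for open sets $G$ meeting $\mathrm{Co}(\mathcal X)$, whereas (A) gives this only for those meeting $\mathcal X$. The two differ: if $\mathcal X=\{1,4\}$, no sample falls in $G=(2,3)$. Our proof applies (A) only to balls that meet $\mathcal X$, and reaches the rest of the hull through the convexity of the limit.

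**Unbounded uncertainty.** The proof of (Miss) and (Hit) never uses compactness of $\mathcal X$. It therefore applies to non-compact input sets, with limit $\overline{\mathrm{Co}(\mathcal X)}$. This includes Gaussian disturbances, for which $\mathcal X$ may have no finite net and the Hausdorff error may be infinite for every $m$.

**Rate of convergence.** Like [1, Theorem 2], Theorem 1 gives no rate. Rates require lower bounds on the probabilities in (A), and the methods of [2, 4–7] remain the appropriate tools for them.

## 4 Convergence under Adversarial Sampling

The algorithm (**robUP!**) of [1] starts from $m$ i.i.d. inputs and moves them by projected gradient ascent within $\mathcal Z$. It keeps all the resulting states, including the initial ones. Their convex hull $\mathcal Y^m$ at time $k$ thus satisfies
$$\mathcal X^m\subseteq\mathcal Y^m\subseteq\mathrm{Co}(\mathcal X).\tag{1}$$

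**Corollary 1 (Convergence of robUP!).** *Under (A), any closed sets $\mathcal Y^m$ satisfying (1) converge almost surely to $\mathrm{Co}(\mathcal X)$, in both senses of Theorem 1.*

The proof is in Appendix B. The result holds for any step size and any number of adversarial iterations.

## 5 Weakening the Sampling Assumption

Assumption (A) can be replaced by its restriction to half-spaces, a qualitative form of Brunel's cap condition [7, Assumption 1]:

**(H)** $\mathbb P(x^1\in H)>0$ for every open half-space $H$ that meets $\mathcal X$.

**Corollary 2 (Exact Condition for Convergence).** *In either sense of Theorem 1, $\mathcal X^m$ converges to $\mathrm{Co}(\mathcal X)$ with probability one if (H) holds, and with probability zero otherwise.*

Appendix B proves this and derives [2, Theorem 1] from it.

## 6 Conclusion

The convergence of (**randUP**) comes down to one inclusion: the closure of the union of the sampled hulls contains the reachable set. Independence is used once, to show that a fixed ball meeting the reachable set is eventually sampled. The same proof therefore applies to any sequence of reachable states that visits each such rational ball, including deterministic and adaptive sequences.

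## Appendix A: Proof of Theorem 1

**Theorem 1 (restated).** *Let $x^1,x^2,\dots$ be i.i.d. points of a compact set $\mathcal X\subset\mathbb R^n$ satisfying (A). Almost surely, $\mathcal X^m=\mathrm{Co}(\{x^1,\dots,x^m\})$ converges to $\mathrm{Co}(\mathcal X)$, both as in Definition 1 and in Hausdorff distance.*

*Proof.* By (A) and independence, a rational ball $G$ that meets $\mathcal X$ contains no sample with probability $\lim_m\big(1-\mathbb P(x^1\in G)\big)^m=0$. Discard these countably many null events.

Let $L=\overline{\bigcup_m\mathcal X^m}$, which is convex because the convex sets $\mathcal X^m$ increase. Its complement is a union of rational balls. These contain no sample, so they do not meet $\mathcal X$. Hence $\mathcal X\subseteq L$, and
$$\mathcal X^m\subseteq\mathrm{Co}(\mathcal X)\subseteq L\qquad\text{for all }m.$$
The first inclusion gives (Miss). By the second, an open set that meets $\mathrm{Co}(\mathcal X)$ meets some $\mathcal X^m$, and so meets all later ones. This is (Hit), and [1, Theorem 2] is proved.

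For the Hausdorff statement, let $\epsilon>0$. The increasing open sets $\mathcal X^m+B_\epsilon$ cover $L$, so they eventually contain its compact subset $\mathrm{Co}(\mathcal X)$. Together with the first inclusion, this gives $d_H(\mathcal X^m,\mathrm{Co}(\mathcal X))\le\epsilon$ for all large $m$. ∎

## Appendix B: Proofs of the Corollaries

*Proof of Corollary 1.* The second inclusion in (1) gives (Miss), and the first transfers (Hit) from $\mathcal X^m$ to $\mathcal Y^m$. Together they also give $d_H(\mathcal Y^m,\mathrm{Co}(\mathcal X))\le d_H(\mathcal X^m,\mathrm{Co}(\mathcal X))$. ∎

*Proof of Corollary 2.* Remove from $\mathcal X$ all rational balls $G$ with $\mathbb P(x^1\in G)=0$. The remaining set $S$ is compact and almost surely contains every sample. An open set that meets $S$ contains a rational ball that meets $S$, so it has positive probability. Theorem 1, as restated above, therefore gives $\mathcal X^m\to\mathrm{Co}(S)$ almost surely, in both senses.

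Suppose (H) holds. A point of $\mathcal X$ outside the compact convex set $\mathrm{Co}(S)$ would, by strict separation, lie in an open half-space disjoint from $S$. That half-space would have probability zero, contradicting (H). Hence $\mathrm{Co}(S)=\mathrm{Co}(\mathcal X)$.

Suppose instead that an open half-space $H$ of probability zero contains a point $x\in\mathcal X$. Almost surely, its closed convex complement contains every sample, and thus every $\mathcal X^m$. Then (Hit) fails for $H$, and
$$d_H(\mathcal X^m,\mathrm{Co}(\mathcal X))\ge\mathrm{dist}(x,\mathbb R^n\setminus H)>0\qquad\text{for all }m.\qquad∎$$

**Boundary sampling and padding.** Theorem 1 of [2] assumes that every open ball centered on $\partial\mathcal X$ has positive probability. For nonnegative radii $\epsilon_m\to\epsilon$, it concludes that $\mathcal X^m+\epsilon_m\overline{B_1}$ converges almost surely to $\mathrm{Co}(\mathcal X)+\epsilon\overline{B_1}$ in Hausdorff distance.

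To recover this, let the half-space $\{x:a^\top x>b\}$, with $a\ne0$, meet $\mathcal X$. It contains a maximizer of $a^\top x$ over $\mathcal X$, and a ball around that point. The maximizer lies on $\partial\mathcal X$, so (H) holds. By Corollary 2, almost surely,
$$d_H\big(\mathcal X^m+\epsilon_m\overline{B_1},\ \mathrm{Co}(\mathcal X)+\epsilon\overline{B_1}\big)\le d_H\big(\mathcal X^m,\mathrm{Co}(\mathcal X)\big)+|\epsilon_m-\epsilon|\longrightarrow0 .$$
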